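# Stochastic Online Scheduling Without Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schulz (2008) showed that a randomized online policy is $(2+\Delta)$-competitive for minimizing the expected total weighted completion time of nonpreemptive jobs with release dates on identical parallel machines, provided that processing times are independent and have squared coefficients of variation at most $\Delta$. We give a short, self-contained proof of this theorem. The linear programming relaxation and the theorem that identifies its optimum are both replaced by one comparison of remaining work, valid at every point in time. The same comparison yields the guarantee for Schulz's deterministic online policy.

## 1 Introduction

A finite set $N$ of jobs is to be scheduled without preemption on $m$ identical parallel machines. Job $j$ has a weight $w_j\ge 0$, a release date $r_j\ge 0$, and a random processing time $P_j\ge 0$ with mean $\mu_j>0$ and variance $\sigma_j^2\le\Delta\mu_j^2$. The processing times are independent. If a policy $\Pi$ starts job $j$ at time $S_j^\Pi\ge r_j$, then $j$ completes at time $C_j^\Pi=S_j^\Pi+P_j$. The cost of $\Pi$ is $Z(\Pi)=E[\sum_j w_jC_j^\Pi]$.

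All policies are nonanticipative: they learn about a processing time only by running the job. Hence $S_j^\Pi$ is determined by the other jobs' processing times and the policy's own random choices, and is independent of $P_j$. An online policy does not know of a job before its release. It is compared with off-line policies, which know all weights, release dates, and distributions from the outset.

Möhring, Schulz, and Uetz (1999) obtained the first approximation guarantees for this problem, and Megow, Uetz, and Vredeveld (2006) studied its online version. Schulz (2008, Theorem 3) proved that the randomized online policy RSOS, which extends an algorithm of Schulz and Skutella (2002), costs at most $2+\Delta$ times the off-line optimum. For the special case without release dates, von Aspern, Schulz, and Vairo (2026) recently obtained a guarantee of order $\sqrt\Delta$.

RSOS follows a preemptive schedule on a fast virtual machine, and the difficulty in its analysis is to relate that schedule to an optimal policy. Schulz does this with two outside results. He first strengthens the inequalities of Möhring, Schulz, and Uetz, one for each subset of jobs. He then invokes the theorem of Goemans et al. (2002) that the mean busy times of the virtual schedule solve the resulting linear program. Jäger (2022, Section 2) gives a detailed proof for $m=1$, in which he derives the inequalities but still cites the optimality theorem. Another route leads through the time-indexed relaxations of Skutella, Sviridenko, and Uetz (2016) and Gupta et al. (2020). It requires discretizing time and, again, proving that the virtual schedule solves a linear program.

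In this paper, we compare the virtual schedule with a policy directly. If the virtual machine has more work left on a job than the policy has in expectation, then that job is released and unfinished, so the virtual machine could be working on it. This observation gives Lemma 1, which takes the place of both outside results. Sections 2 and 3 contain the whole proof of Schulz's theorem and rely on no cited result. Table 1 shows what has changed. Section 4, which is not needed for the main theorem, applies the lemma to the deterministic policy.

**Table 1.** Ingredients of the analysis of RSOS.

| Step | Schulz (2008) | This paper |
|---|---|---|
| Constraint on a policy | a load inequality, quadratic in the $\mu_j$, for every subset of jobs | $m$ machines work at rate at most $m$ |
| Virtual schedule | solves the linear program (cited) | Lemma 1 |
| Expected $\alpha$-point | equals the mean busy time (cited) | integral of its tail probability |
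| Delay on a real machine | random assignment argument | the same argument |

The policies, their guarantees, and the delay estimate in Section 3 are due to Schulz, and our tools are classical. Work conservation and the area computation in (1) come from queueing theory (Kleinrock 1965; Brumelle 1971). For deterministic jobs on one machine, Lemma 1 is the known optimality of the highest-density-first rule for fractional weight (see Becchetti et al. 2006). Decomposing an objective by priority thresholds is also standard (e.g., Goemans et al. 2002; Scully, Grosof, and Harchol-Balter 2020). Averaging a policy over its realizations is the idea behind the time-indexed relaxations mentioned above, and Gupta et al. use a discrete counterpart of (1). Our contribution is to apply work conservation directly to the expected remaining work of a policy, which makes the relaxations unnecessary.

## 2 A Comparison of Remaining Work

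The *virtual machine* has speed $m$, and job $j$ requires $\mu_j$ units of work on it. At all times it preemptively processes a released, unfinished job of largest ratio $\rho_j:=w_j/\mu_j$, if there is one. Ties are broken in an arbitrary but fixed way. This schedule is deterministic and can be built online; Schulz calls it the LP schedule. Let $u_j(t)$ be the work of job $j$ that remains on the virtual machine at time $t$.

Fix any policy $\Pi$, and let $v_j(t)$ be the expected amount of processing that job $j$ still needs at time $t$ under $\Pi$. Both $u_j$ and $v_j$ are continuous, take values in $[0,\mu_j]$, and equal $\mu_j$ for $t\le r_j$.

In each realization, the processing that $j$ still needs equals $P_j$ until time $S_j^\Pi$ and then falls to zero at unit rate. The area under this graph is $P_jS_j^\Pi+P_j^2/2$. Since $P_j$ and $S_j^\Pi$ are independent,

$$\int_0^\infty v_j(t)\,dt=\mu_jE[S_j^\Pi]+\frac{\mu_j^2+\sigma_j^2}{2}. \tag{1}$$

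**Lemma 1.** *For every $t\ge0$, we have $\sum_j\rho_ju_j(t)\le\sum_j\rho_jv_j(t)$.*

*Proof.* For $\theta\ge0$, let $H=\{j:\rho_j>\theta\}$, and put $U=\sum_{j\in H}u_j$ and $V=\sum_{j\in H}v_j$. It suffices to show that $U(t)\le V(t)$. Indeed, job $j$ belongs to $H$ exactly when $\theta<\rho_j$, so integrating over $\theta$ gives the lemma.

Let $s$ be the last time in $[0,t]$ with $U(s)\le V(s)$. It exists by continuity, because $U(0)=V(0)$. At any time $\tau\in(s,t]$, some $j\in H$ has $u_j(\tau)>v_j(\tau)$. This job is released, since $v_j(\tau)<\mu_j$, and unfinished on the virtual machine, since $u_j(\tau)>0$. The virtual machine therefore works on jobs of $H$ throughout $(s,t]$. As $\Pi$ has only $m$ machines,

$$U(t)=U(s)-m(t-s)\le V(s)-m(t-s)\le V(t). \qquad\square$$

Integrating Lemma 1 over time and inserting (1), we obtain

$$\sum_j\rho_j\int_0^\infty u_j(t)\,dt\;\le\;\sum_jw_j\Big(E[S_j^\Pi]+\frac{\mu_j}{2}+\frac{\sigma_j^2}{2\mu_j}\Big). \tag{2}$$

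## 3 The Randomized Algorithm

RSOS draws, for each job $j$, a number $\alpha_j\in(0,1]$ and one of the $m$ machines, all uniformly and independently. The *$\alpha$-point* $t_j$ is the first time at which the virtual machine has done $\alpha_j\mu_j$ units of work on $j$. At time $t_j$, the job joins the queue of its machine. Each machine serves its queue nonpreemptively in order of arrival, and idles only when the queue is empty.

**Theorem 2 (Schulz 2008).** *Suppose that the processing times are independent and satisfy $\sigma_j^2\le\Delta\mu_j^2$. Then, for every nonanticipative, nonpreemptive policy $\Pi$, and in particular for an optimal off-line policy,*

$$Z(\mathrm{RSOS})\;\le\;2Z(\Pi)+\sum_jw_j\frac{\sigma_j^2}{\mu_j}\;\le\;(2+\Delta)Z(\Pi).$$

*Proof.* Let $S_j$ be the start time of job $j$ under RSOS. Since $\alpha_k$ is uniform, every job $k$ satisfies

$$\Pr(t_k>t)=u_k(t)/\mu_k\qquad\text{for all }t\ge0. \tag{3}$$

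Fix $j$ and condition on $t_j=t$. From time $t$ until $j$ starts, its machine is busy with other jobs $k$ that have $t_k\le t$. By (3), a given job $k\ne j$ is assigned to this machine and has $t_k\le t$ with probability $\frac1m(1-u_k(t)/\mu_k)$. This event is independent of $P_k$. Thus,

$$E[S_j\mid t_j=t]\;\le\;t+\frac1m\sum_{k\ne j}\big(\mu_k-u_k(t)\big)\;\le\;2t,$$

because the virtual machine does at most $mt$ units of work by time $t$. Using (3) again, we get $E[S_j]\le2E[t_j]=\frac{2}{\mu_j}\int_0^\infty u_j(t)\,dt$. Now (2) yields

$$Z(\mathrm{RSOS})=\sum_jw_j\big(E[S_j]+\mu_j\big)\le\sum_jw_j\Big(2E[S_j^\Pi]+2\mu_j+\frac{\sigma_j^2}{\mu_j}\Big)=2Z(\Pi)+\sum_jw_j\frac{\sigma_j^2}{\mu_j}.$$

The last sum is at most $\Delta\sum_jw_j\mu_j\le\Delta Z(\Pi)$. $\square$

## 4 The Deterministic Algorithm

Let $\phi=(1+\sqrt5)/2$. The policy DSOS sets $\alpha_j=\alpha:=\phi-1$ for all jobs and keeps one queue for all machines. Job $j$ joins it at time $t_j$, and the first job in the queue is started whenever a machine is free. Schulz (2008, Theorem 5) states the following guarantee and defers its proof. We derive it from (2), adapting the estimates of Goemans et al. (2002) and Correa and Wagner (2009).

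**Theorem 3 (Schulz 2008).** *Under the assumptions of Theorem 2,*

$$Z(\mathrm{DSOS})\le\max\Big\{\phi+1,\ \frac{\phi+1}{2}\Delta+\frac{\phi+3}{2}\Big\}\,Z(\Pi).$$

*Proof.* Let $S_j$ now denote start times under DSOS, and put $p_j=\mu_j/m$. Write $k\prec j$ if $k$ joins the queue before $j$; this order is deterministic. While $j$ waits in the queue, all machines are busy with jobs $k\prec j$. Hence $E[S_j]\le t_j+\sum_{k\prec j}p_k$.

Fix $\theta\ge0$, let $H=\{j:\rho_j>\theta\}$, and put $L=\sum_{j\in H}p_j$. Let $h(t)$ be the time that the virtual machine spends on $H$ during $[0,t]$. For $j\in H$, the function $t-h(t)$ has a constant value $g_j$ from $r_j$ until the virtual completion of $j$. Integration by parts gives

$$\frac1m\sum_{j\in H}\int_0^\infty u_j(t)\,dt=\int_0^\infty\big(L-h(t)\big)\,dt=\int_0^\infty t\,dh(t)=\sum_{j\in H}p_jg_j+\frac{L^2}{2}, \tag{4}$$

where the last step writes $t$ as $(t-h(t))+h(t)$.

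For $j\in H$, let $b_j=\sum_{k\in H,\,k\prec j}p_k$. By time $t_j$, the virtual machine has spent at least $\alpha p_k$ time on each job $k\prec j$, and at most $\alpha p_k$ on every other job $k$. Consequently,

$$\sum_{k\notin H,\;k\prec j}p_k\le \frac{g_j}{\alpha}\qquad\text{and}\qquad t_j=g_j+h(t_j)\le g_j+b_j+\alpha(L-b_j).$$

It follows that $E[S_j]\le(1+1/\alpha)g_j+\alpha L+(2-\alpha)b_j$. Since $\sum_{j\in H}p_jb_j\le L^2/2$,

$$\sum_{j\in H}p_jE[S_j]\le\Big(1+\frac1\alpha\Big)\sum_{j\in H}p_jg_j+(2+\alpha)\frac{L^2}{2}.$$

Both $1+1/\alpha$ and $2+\alpha$ equal $\phi+1$. By (4), we therefore have $\sum_{j\in H}\mu_jE[S_j]\le(\phi+1)\sum_{j\in H}\int_0^\infty u_j(t)\,dt$. Integrating over $\theta$ and applying (2), we find

$$Z(\mathrm{DSOS})\le\sum_jw_j\Big((\phi+1)E[S_j^\Pi]+\Big(1+\frac{(\phi+1)(1+\Delta)}{2}\Big)\mu_j\Big).$$

The claim follows by comparing coefficients with $Z(\Pi)=\sum_jw_j(E[S_j^\Pi]+\mu_j)$. $\square$

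## 5 Concluding Remarks

The proof of Theorem 2 separates the roles of the assumptions. Lemma 1 uses only the release dates and the total capacity of the machines. That $\Pi$ is nonpreemptive and nonanticipative matters only in (1), which is also the only place where a variance is computed. Moreover, the lemma compares the two schedules at each instant, whereas the linear program compares only their time integrals.

Like the statements in Schulz (2008), our guarantees do not depend on $m$. Sharper bounds for a fixed number of machines, such as the ratio $2$ for $m=1$ in Jäger (2022), use the variance of a sum of processing times. Our argument does not recover these refinements.

## References

Becchetti, L., Leonardi, S., Marchetti-Spaccamela, A., Pruhs, K.: Online weighted flow time and deadline scheduling. Journal of Discrete Algorithms 4, 339–352 (2006)

Brumelle, S.: On the relation between customer and time averages in queues. Journal of Applied Probability 8, 508–520 (1971)

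Correa, J., Wagner, M.: LP-based online scheduling: From single to parallel machines. Mathematical Programming 119, 109–136 (2009)

Goemans, M., Queyranne, M., Schulz, A., Skutella, M., Wang, Y.: Single machine scheduling with release dates. SIAM Journal on Discrete Mathematics 15, 165–192 (2002)

Gupta, V., Moseley, B., Uetz, M., Xie, Q.: Greed works—Online algorithms for unrelated machine stochastic scheduling. Mathematics of Operations Research 45, 497–516 (2020); arXiv:1703.01634

Jäger, S.: An improved greedy algorithm for stochastic online scheduling on unrelated machines. arXiv:2208.06815 (2022)

Kleinrock, L.: A conservation law for a wide class of queueing disciplines. Naval Research Logistics Quarterly 12, 181–192 (1965)

Megow, N., Uetz, M., Vredeveld, T.: Models and algorithms for stochastic online scheduling. Mathematics of Operations Research 31, 513–525 (2006)

Möhring, R., Schulz, A., Uetz, M.: Approximation in stochastic scheduling: The power of LP-based priority policies. Journal of the ACM 46, 924–942 (1999)

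Schulz, A.: Stochastic online scheduling revisited. In: Combinatorial Optimization and Applications (COCOA 2008), pp. 448–457. Springer, Heidelberg (2008)

Schulz, A., Skutella, M.: Scheduling unrelated machines by randomized rounding. SIAM Journal on Discrete Mathematics 15, 450–469 (2002)

Scully, Z., Grosof, I., Harchol-Balter, M.: The Gittins policy is nearly optimal in the M/G/k under extremely general conditions. Proceedings of the ACM on Measurement and Analysis of Computing Systems 4(3), Article 43 (2020)

Skutella, M., Sviridenko, M., Uetz, M.: Unrelated machine scheduling with stochastic processing times. Mathematics of Operations Research 41, 851–864 (2016)

von Aspern, M., Schulz, A., Vairo, E.: Via a new LP relaxation: Stronger performance guarantees for WSEPT, and an LP-based proof of Kawaguchi & Kyan. arXiv:2611.30731 (2026)
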